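# On the largest stepsizes for one-pass primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the convex problem of minimizing $f(x)+g(x)+h(Ax)$, where $\nabla f$ is $L$-Lipschitz and $\|A\|\le\sigma$. Let $r$ be the primal stepsize and $\lambda$ the product of the primal and dual stepsizes. Li and Yan raised the bound on $\lambda\sigma^2$ from $1$ to $4/3$ for Chambolle-Pock and, at the cost of a smaller $r$, for AFBA. We determine how far this can go when the iteration may be redesigned. We allow every algorithm with constant scalar coefficients and finite memory that multiplies once by $A$ and once by $A^\top$ per iteration, and that becomes the proximal gradient and proximal point methods when $A=0$. This class contains an algorithm that converges on all problems with a saddle point if and only if $rL<2$ and $\lambda\sigma^2<4$. Sufficiency follows from an explicit algorithm that stores four vectors.

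We then study the algorithms in this class that evaluate each resolvent once, output these values, and also converge on monotone inclusions. For them, $4/3$ is the limit when two vectors are stored. A larger $\lambda$ permits a proportional speedup on weakly coupled bilinear problems, but approaching $4$ forces a slowdown of order $1/(4-\lambda\sigma^2)$ on another problem. Our algorithm attains the speedup and matches the order of the slowdown.

## 1 Introduction

This paper concerns the stepsizes that a first-order method can use on the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(Ax).\tag{1}$$

The functions are proper, closed and convex, $f$ has an $L$-Lipschitz gradient, and $A\in\mathbb R^{m\times n}$ satisfies $\|A\|\le\sigma$. The bounds $L,\sigma>0$ are fixed throughout. With $h^*$ the conjugate of $h$, primal-dual algorithms look for a saddle point of

$$\min_{x\in\mathbb R^n}\max_{s\in\mathbb R^m}\ f(x)+g(x)+\langle Ax,s\rangle-h^*(s),\tag{2}$$

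that is, a solution of

$$0\in\nabla f(x)+\partial g(x)+A^\top s,\qquad 0\in\partial h^*(s)-Ax.\tag{3}$$

We write $r$ for the primal stepsize, $\delta$ for the dual stepsize, and $\lambda=r\delta$. Table 1 lists convergence conditions for the standard algorithms. Each of them needs one multiplication by $A$ and one by $A^\top$ per iteration.

| Algorithm | Restriction | Condition |
|---|---|---|
| Condat-Vu [6, 24] | none | $\lambda\sigma^2+rL/2<1$ |
| PDFP [5], PD3O [25] | none | $rL<2,\ \lambda\sigma^2<1$ |
| AFBA [12, 14] | none | $rL<2,\ \lambda\sigma^2<(8-2rL)/(6-rL)$ |
| PAPC [15] | $g=0$ | $rL<2,\ \lambda\sigma^2<4/3$ |
| Chambolle-Pock [3, 14] | $f=0$ | $\lambda\sigma^2<4/3$ |
| Chambolle-Pock with extrapolation $\theta>1/2$ [1] | $f=0$ | $\lambda\sigma^2<4/(1+2\theta)$ |
| **Algorithm (5), $0<\epsilon<2$** | none | $rL<2,\ \lambda\sigma^2<(2-\epsilon)^2$ |

*Table 1. Sufficient conditions on the stepsizes, with boundary cases omitted. The last row is proved in this paper.*

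The constant $4/3$ was found for PAPC in [15], for linearized ADMM in [10], and for a generalized Chambolle-Pock method in [9]. Li and Yan [14] obtained it for Chambolle-Pock through their analysis of AFBA, and showed on a bilinear problem that this iteration tolerates nothing larger. They left open whether the trade-off between $r$ and $\lambda$ can be relaxed. Dai and Yan [7] recently showed that AFBA and PD3O can diverge inside the rectangle $rL<2$, $\lambda\sigma^2<4/3$. These examples concern particular iterations, which leaves two questions. *How large can $\lambda\sigma^2$ be for any algorithm with the same number of multiplications? Must $r$ be reduced to get there?*

Several modified iterations give partial answers to the first question. For $f=0$, Banert, Upadhyaya and Giselsson [1] lower the extrapolation parameter of Chambolle-Pock and reach every value below $2$. Upadhyaya [23] treats smaller parameters, and Zhou and Ma [26] extrapolate both variables. The number $4$ has appeared for $f=0$ in two ways. Chang, Yang, Bai and Cao [4] allow proximal parameters with product close to $4/\sigma^2$, but their iterates move by shorter steps. Over-relaxed Chambolle-Pock [6] moves by steps with product close to $4/\sigma^2$, but uses smaller proximal parameters. Section 2.2 makes this distinction precise. We know of no earlier stepsize limit for (2) that covers arbitrary update rules.

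We answer both questions for *one-pass algorithms*. These have constant scalar coefficients, any finite memory, and one multiplication by each of $A$ and $A^\top$ per iteration. Their stepsizes are read off from the case $A=0$, where they must become the proximal gradient and proximal point methods. A convergent algorithm of this kind exists exactly when

$$rL<2\qquad\text{and}\qquad\lambda\sigma^2<4.$$

Thus the constant of [14] can be tripled with no reduction of $r$, and it cannot be raised further. Larger stepsizes do not help on every problem. Under an additional assumption, which includes convergence on monotone inclusions, we prove both a gain and an unavoidable loss.

Our arguments borrow from other areas. The construction uses the leapfrog scheme, Strang splitting [20], and the idea of balancing a splitting so that it preserves steady states [19]. The limit $4$ is analogous to the stability barriers for explicit integrators and splitting methods [2, 11]. Treating an algorithm as a linear system with feedback follows [13], and impossibility results over classes of splittings appear in [16, 18]. The slit-plane argument comes from the gain margin problem of control theory [21], which was applied to gradient methods in [22].

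We write $(I+\alpha\partial g)^{-1}$ for the proximal operator of $\alpha g$. By the *monotone version* of (3) we mean (3) with $\partial g$ and $\partial h^*$ replaced by maximal monotone operators. Section 2 presents the algorithm and defines the class. Section 3 proves convergence and the matching limit. Section 4 studies the effect of the larger stepsizes.

## 2 The Balanced Algorithm

When $f=g=h^*=0$, the leapfrog iteration

$$\xi^{k+1}=\xi^k-rA^\top\eta^k,\qquad \eta^{k+1}=\eta^k+\delta A\xi^{k+1}\tag{4}$$

conserves the form $\frac1r\|\xi\|^2+\frac1\delta\|\eta\|^2-\langle A\xi,\eta\rangle$, which is positive definite for $\lambda\sigma^2<4$. To include the three functions, we cut each update of (4) into two halves and put a proximal step between them. This alone would give wrong fixed points, because $A^\top s^*$ and $Ax^*$ need not vanish. We therefore keep running averages $u$ of $A^\top\eta$ and $v$ of $A\xi$, and move them from the half steps into the proximal steps.

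For a parameter $\epsilon\in(0,2)$, the *balanced algorithm* is

$$p^k=A^\top\eta^k-u^k,\qquad u^{k+1}=u^k+\epsilon p^k,\qquad y^k=\xi^k-\tfrac r2p^k,\tag{5a}$$

$$x^{k+1}=(I+r\partial g)^{-1}\big(y^k-r\nabla f(y^k)-\tfrac r2(u^k+u^{k+1})\big),\tag{5b}$$

$$\xi^{k+1}=x^{k+1}-\tfrac r2p^k,\tag{5c}$$

$$q^k=A\xi^{k+1}-v^k,\qquad v^{k+1}=v^k+\epsilon q^k,\qquad t^k=\eta^k+\tfrac\delta2q^k,\tag{5d}$$

$$s^{k+1}=(I+\delta\partial h^*)^{-1}\big(t^k+\tfrac\delta2(v^k+v^{k+1})\big),\tag{5e}$$

$$\eta^{k+1}=s^{k+1}+\tfrac\delta2q^k.\tag{5f}$$

It stores $z^k=(\xi^k,u^k,\eta^k,v^k)$. Like AFBA, it uses $\nabla f$, the two proximal operators, $A$ and $A^\top$ once each.

### 2.1 Connection with AFBA, PD3O, PDFP and Condat-Vu

The following class contains (5) and the existing algorithms. The primal and dual spaces are regarded as distinct even if $m=n$.

**Definition 2.1.** A *one-pass algorithm* stores finitely many primal and dual vectors, all initially zero. Every iteration $k=0,1,\dots$ executes the same finite list of instructions, each of one of the following types.

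- Form a linear combination, with fixed real coefficients, of available vectors in the same space.
- Apply $\nabla f$, $(I+\alpha\partial g)^{-1}$ or $(I+\alpha\partial h^*)^{-1}$ to an available vector. The fixed number $\alpha>0$ may differ between instructions.
- Apply $A$ or $A^\top$ to an available vector. Each of these two instructions occurs once in the list.

The list designates the vectors to be stored and the outputs $x^{k+1},s^{k+1}$. It may depend on $L$ and $\sigma$, but not otherwise on the problem. The algorithm is *convergent* if its outputs converge to a saddle point on every problem (2) that has one.

An arbitrary list of instructions has no distinguished stepsize parameters, so we define stepsizes through its behavior.

**Definition 2.2.** A one-pass algorithm *has stepsizes* $r,\delta>0$ if, whenever $A=0$, its outputs satisfy

$$x^{k+1}=(I+r\partial g)^{-1}(x^k-r\nabla f(x^k)),\qquad s^{k+1}=(I+\delta\partial h^*)^{-1}(s^k),$$

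with $x^0=0$ and $s^0=0$. It *has effective stepsizes* $r,\delta>0$ if, for $n=m=1$, $A=0$, $f=0$, $g(x)=x$ and $h^*(s)=s$,

$$x^k/k\to-r,\qquad s^k/k\to-\delta.$$

The first property implies the second. All algorithms in Table 1 are one-pass algorithms with stepsizes $r,\delta$ on the problems to which they apply. To see this, store $A^\top s^k$ where it is reused and output the latest proximal points. In particular, for (5) with $A=0$, the vectors $u^k,v^k,p^k,q^k$ remain zero.

### 2.2 Connection with Relaxation and Convex Combination

Relaxed methods are also one-pass algorithms, but in general they have only effective stepsizes. Chambolle-Pock with proximal parameters $r_0,\delta_0$ and relaxation factor $\omega$ has effective stepsizes $\omega r_0,\omega\delta_0$. It converges for $r_0\delta_0\sigma^2<1$ and $0<\omega<2$ [6]. So for $f=0$, the effective product can already approach $4/\sigma^2$. Theorem 3.7 shows that no one-pass algorithm does better, even in this weaker sense.

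The method of [4] has two weights $\theta_1,\theta_2\in(0,2)$ and converges for $r_0\delta_0\sigma^2<(2-\theta_1)(2-\theta_2)$. This resembles our condition. However, its effective stepsizes are $\theta_1r_0$ and $\theta_2\delta_0$, and under this condition their product is less than $1/\sigma^2$. In (5), the proximal parameters equal the effective stepsizes.

## 3 Convergence Analysis

### 3.1 Convergence under the enlarged condition

Let $\Phi(z)=\Phi_1(z)+\Phi_2(z)-\langle A\xi,\eta\rangle$, where

$$\Phi_1(z)=\frac1r\|\xi\|^2+\langle u,\xi\rangle+\frac r{2\epsilon}\|u\|^2,\qquad
\Phi_2(z)=\frac1\delta\|\eta\|^2-\langle v,\eta\rangle+\frac\delta{2\epsilon}\|v\|^2.$$

Completing squares gives

$$\Phi(z)=\frac{2-\epsilon}2\Big(\frac{\|\xi\|^2}r+\frac{\|\eta\|^2}\delta\Big)-\langle A\xi,\eta\rangle+\frac r{2\epsilon}\Big\|u+\frac\epsilon r\xi\Big\|^2+\frac\delta{2\epsilon}\Big\|v-\frac\epsilon\delta\eta\Big\|^2.$$

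Hence $\Phi$ is positive definite if $\lambda\sigma^2<(2-\epsilon)^2$.

**Lemma 3.1 (Optimality).** *The fixed points of (5) are the vectors $z^*=(x^*,A^\top s^*,s^*,Ax^*)$ such that $(x^*,s^*)$ solves (3). The output at such a point is $(x^*,s^*)$.*

*Proof.* At a fixed point, the updates of $u$ and $v$ give $p=q=0$. Therefore $x=y=\xi$, $s=t=\eta$, $u=A^\top s$ and $v=Ax$. Steps (5b) and (5e) then reduce to (3). The converse follows by substitution. ∎

When we consider a single iteration, we drop the index $k$, write $z^+$ for $z^{k+1}$, and write $x,s$ for $x^{k+1},s^{k+1}$.

**Lemma 3.2 (Energy equality).** *Any vectors that satisfy the linear relations (5a), (5c), (5d) and (5f) also satisfy*

$$\Phi(z^+)-\Phi(z)=\frac{\|x\|^2-\|y\|^2}r+\langle u+u^+,x\rangle+\frac{\|s\|^2-\|t\|^2}\delta-\langle v+v^+,s\rangle.\tag{6}$$

*Proof.* From $x=\xi^++\frac r2p$, $y=\xi-\frac r2p$ and $\epsilon p=u^+-u$, we get

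$$\frac{\|x\|^2-\|y\|^2}r=\frac{\|\xi^+\|^2-\|\xi\|^2}r+\langle A^\top\eta-u,\xi^++\xi\rangle,$$

$$\langle u+u^+,x\rangle=\langle u+u^+,\xi^+\rangle+\frac r{2\epsilon}\big(\|u^+\|^2-\|u\|^2\big).$$

Their sum is $\Phi_1(z^+)-\Phi_1(z)+\langle A(\xi^++\xi),\eta\rangle$. In the same way,

$$\frac{\|s\|^2-\|t\|^2}\delta=\frac{\|\eta^+\|^2-\|\eta\|^2}\delta-\langle A\xi^+-v,\eta^++\eta\rangle,$$

$$-\langle v+v^+,s\rangle=-\langle v+v^+,\eta^+\rangle+\frac\delta{2\epsilon}\big(\|v^+\|^2-\|v\|^2\big).$$

Their sum is $\Phi_2(z^+)-\Phi_2(z)-\langle A\xi^+,\eta^++\eta\rangle$. Adding the two sums cancels $\langle A\xi^+,\eta\rangle$ and gives (6). ∎

**Theorem 3.3.** *Suppose that (3) has a solution, $0<\epsilon<2$, and*

$$rL<2,\qquad\lambda\sigma^2<(2-\epsilon)^2.$$

*From any $z^0$, the sequence $(x^k,s^k)$ generated by (5) converges to a solution of (3), and $\|z^{k+1}-z^k\|=o(k^{-1/2})$. The same holds for the monotone version of (3).*

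*Proof. Descent inequality.* Take two runs of (5), and let $\Delta$ denote the difference between corresponding vectors. By (5b) and the monotonicity of $\partial g$,

$$\Big\langle\frac{\Delta y-\Delta x}r-\Delta\nabla f(y)-\frac{\Delta u+\Delta u^+}2,\ \Delta x\Big\rangle\ge0.$$

We have $\langle\Delta\nabla f(y),\Delta y\rangle\ge\frac1L\|\Delta\nabla f(y)\|^2$ by [17, Theorem 2.1.5]. Young's inequality then gives $\langle\Delta\nabla f(y),\Delta x\rangle\ge-\frac L4\|\Delta x-\Delta y\|^2$. Therefore

$$\frac{\|\Delta x\|^2-\|\Delta y\|^2}r+\langle\Delta u+\Delta u^+,\Delta x\rangle\le-\Big(\frac1r-\frac L2\Big)\|\Delta x-\Delta y\|^2.$$

Similarly, (5e) and the monotonicity of $\partial h^*$ give

$$\frac{\|\Delta s\|^2-\|\Delta t\|^2}\delta-\langle\Delta v+\Delta v^+,\Delta s\rangle\le-\frac1\delta\|\Delta s-\Delta t\|^2.$$

Lemma 3.2 applies to the differences, so

$$\Phi(\Delta z^+)\le\Phi(\Delta z)-\Big(\frac1r-\frac L2\Big)\|\Delta x-\Delta y\|^2-\frac1\delta\|\Delta s-\Delta t\|^2.\tag{7}$$

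*Summability.* Let the second run stay at a fixed point. Then (7) shows that $(z^k)$ is bounded and that

$$e_x^k=x^{k+1}-y^k,\qquad e_s^k=s^{k+1}-t^k$$

are square summable. By (5),

$$z^{k+1}-z^k=\big(e_x^k-rp^k,\ \epsilon p^k,\ e_s^k+\delta q^k,\ \epsilon q^k\big).\tag{8}$$

With $\rho=1-\epsilon$, it follows that

$$p^{k+1}=\rho p^k+\delta A^\top q^k+A^\top e_s^k,\qquad q^{k+1}=\rho q^k-rAp^{k+1}+Ae_x^{k+1}.$$

In bases of singular vectors of $A$, the homogeneous part of this recursion splits into scalar blocks $\rho$ and blocks

$$\begin{bmatrix}\rho&\delta a\\-\rho ra&\rho-\lambda a^2\end{bmatrix},\qquad 0<a\le\sigma.$$

The characteristic polynomial $\pi(\mu)=\mu^2-(2\rho-\lambda a^2)\mu+\rho^2$ satisfies

$$\rho^2<1,\qquad\pi(1)=\epsilon^2+\lambda a^2>0,\qquad\pi(-1)=(2-\epsilon)^2-\lambda a^2>0.$$

Thus all eigenvalues have modulus less than one. A stable linear recursion with square summable input has a square summable solution. Hence $(p^k,q^k)$ is square summable, and by (8) so is $z^{k+1}-z^k$.

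*Convergence.* The map $z^k\mapsto z^{k+1}$ is continuous and $z^{k+1}-z^k\to0$, so any cluster point $z^*$ is a fixed point. By (7), $\Phi(z^k-z^*)$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to z^*$. Continuity and Lemma 3.1 give the convergence of the outputs.

Finally, apply (7) to the runs $(z^{k+1})$ and $(z^k)$. The summable sequence $\Phi(z^{k+1}-z^k)$ is then nonincreasing, and hence it is $o(1/k)$. ∎

### 3.2 Tightness of the Bounds for All One-Pass Algorithms

The substitution $x=\sqrt r\,x'$, $s=\sqrt\delta\,s'$ turns a one-pass algorithm with (effective) stepsizes $r,\delta$ into one with (effective) stepsizes $1,1$. It replaces $A$ by $\sqrt\lambda A$. We refer to this as the *normalization* $r=\delta=1$. After it, $\sigma^2$ stands for the original $\lambda\sigma^2$.

Our test problems add linear terms to the bilinear example of [14]:

$$\min_{x\in\mathbb R}\max_{s\in\mathbb R}\ \gamma_1x+axs-\gamma_2s,\qquad 0<a\le\sigma.\tag{9}$$

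Here $f=0$, $g(x)=\gamma_1x$ and $h^*(s)=\gamma_2s$. The unique saddle point is $(\gamma_2/a,-\gamma_1/a)$. If $\|A\|=\sigma$ is required exactly, one can embed (9) as the first coordinate of a separable problem with $A=\operatorname{diag}(a,\sigma)$.

Let $\mathbb D$ be the open unit disc. For a complex variable $w$, put

$$d=1-w,\qquad\tau=\frac{1-w}{1+w}.$$

The *series* of a sequence $(c^k)_{k\ge0}$ is the formal power series whose $k$th coefficient is $c^k$. We write $X$ and $S$ for the series of $(x^{k+1})$ and $(s^{k+1})$.

**Lemma 3.4 (Representation).** *Run a one-pass algorithm on scalars with $f=0$ and $A=a$. Suppose that in iteration $k$, each evaluation of $(I+\alpha\partial g)^{-1}$ subtracts $\alpha\gamma_1^k$ from its argument, and each evaluation of $(I+\alpha\partial h^*)^{-1}$ subtracts $\alpha\gamma_2^k$. Let $\Gamma=(\Gamma_1,\Gamma_2)^\top$ be the series of these numbers.*

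*There are real rational $2\times2$ matrices $G(w),H(w)$, holomorphic at $0$ and depending only on the algorithm, such that $(X,S)^\top=-R_a\Gamma$, where $F=G_{22}H_{22}$ and*

$$R_a=\frac1{1+a^2F}\begin{bmatrix}G_{11}+a^2H_{22}\det G&-aG_{12}H_{21}\\ aH_{12}G_{21}&H_{11}+a^2G_{22}\det H\end{bmatrix}.\tag{10}$$

*Moreover, $F(0)=0$, the degree of the rational function $F$ is at most the number of stored vectors, and*

$$\det R_a=\frac{G_{11}H_{11}+a^2\det G\det H}{1+a^2F}.\tag{11}$$

*Proof.* The primal instructions form a linear time-invariant system with zero initial state. Its inputs are $\gamma_1^k$ and the result of the multiplication by $A^\top$. Its outputs are $x^{k+1}$ and the argument of the multiplication by $A$. Its transfer matrix has the form $M_0+wM_1(I-wM_2)^{-1}M_3$, where the order of $M_2$ is the number of stored primal vectors. The degree of each entry is at most this number. The same holds for the dual instructions.

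Let $Y_1$ and $Y_2$ be the series of the arguments of $A$ and $A^\top$. With a suitable choice of signs, the two systems read

$$\begin{bmatrix}X\\Y_1\end{bmatrix}=-G\begin{bmatrix}\Gamma_1\\aY_2\end{bmatrix},\qquad
\begin{bmatrix}S\\Y_2\end{bmatrix}=-H\begin{bmatrix}\Gamma_2\\-aY_1\end{bmatrix}.$$

One multiplication precedes the other in the list, so its argument cannot depend on the current result of the other. Hence $G_{22}(0)H_{22}(0)=0$. Solving the second rows gives

$$Y_1=\frac{-G_{21}\Gamma_1+aG_{22}H_{21}\Gamma_2}{1+a^2F},\qquad Y_2=\frac{-aH_{22}G_{21}\Gamma_1-H_{21}\Gamma_2}{1+a^2F}.$$

The first rows then give (10). To obtain (11), expand the determinant and use $G_{12}G_{21}=G_{11}G_{22}-\det G$ and the same identity for $H$. ∎

We also use Herglotz's theorem [8, Chapter 1]. It states that a holomorphic function $P$ on $\mathbb D$ with $\operatorname{Re}P\ge0$ and $P(0)$ real has the form

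$$P(w)=\int_{|\zeta|=1}\frac{\zeta+w}{\zeta-w}\,\nu(\mathrm d\zeta)$$

for a nonnegative measure $\nu$ of mass $P(0)$.

**Lemma 3.5.**

*(i) Let $P$ be holomorphic on $\mathbb D$ and real on $(-1,1)$, with $\operatorname{Re}P\ge0$. Then $\ell(P)=\lim_{w\uparrow1}\tau P(w)$ exists, and*

$$\ell(P)\le\tau P(w)\le P(0)\qquad(0\le w<1).$$

*If $\ell(P)=P(0)$, then $P=P(0)/\tau$. The arithmetic means of the Taylor coefficients of $P$ tend to $2\ell(P)$.*

*(ii) Let $F$ be a nonconstant real rational function that takes values in $(-\infty,-\sigma^{-2}]$ at only finitely many points of $\mathbb D$. Then $F$ takes no such value in $\mathbb D$ and has no pole there. The principal root $\sqrt{1+\sigma^2F}$ satisfies the hypotheses of (i).*

*Proof.* (i) For $0\le w<1$,

$$\tau P(w)=\int\frac{(1-w)^2}{|\zeta-w|^2}\,\nu(\mathrm d\zeta).$$

The integrand lies in $[0,1]$ and equals $1$ at $\zeta=1$. Elsewhere it tends to $0$ as $w\uparrow1$. Thus $\ell(P)=\nu(\{1\})$, and the bounds and the equality case follow. For $j\ge1$, the $j$th Taylor coefficient is $2\int\zeta^{-j}\nu(\mathrm d\zeta)$. Dominated convergence gives the last claim.

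(ii) The map $F$ into the Riemann sphere is open. If $F(\mathbb D)$ contained $\infty$ or a point of the ray, it would contain infinitely many points of the ray. So $1+\sigma^2F$ maps $\mathbb D$ into $\mathbb C\setminus(-\infty,0]$, and its principal root has positive real part. ∎

The stepsizes describe only $G_{11}$ and $H_{11}$, while stability depends on $F$. The next lemma shows that convergence to the correct point ties them together.

**Lemma 3.6.** *Suppose that a one-pass algorithm has effective stepsizes $1,1$ and converges to the saddle point of every problem (9). Then the following hold.*

*(i) For $0<a\le\sigma$, $R_a$ has no pole in $\overline{\mathbb D}$, and $R_a(1)=\frac1a\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.*

*(ii) $d^2F\to1$ as $w\to1$.*

*(iii) $F$ takes values in $(-\infty,-\sigma^{-2}]$ at only finitely many points of $\overline{\mathbb D}$.*

*Proof.* (i) On (9) we have $\Gamma=\gamma/d$, where $\gamma=(\gamma_1,\gamma_2)^\top$. The series $(X,S)^\top-(x^*,s^*)^\top/d$ is rational and its coefficients tend to zero. It therefore has no pole in $\overline{\mathbb D}$. Hence $R_a\gamma=-d\,(X,S)^\top$ has no pole there and equals $-(x^*,s^*)^\top$ at $w=1$. This holds for every $\gamma$.

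(ii) By (i), $a^2\det R_a\to1$ as $w\uparrow1$. By (11), for each $a\in(0,\sigma]$,

$$a^4\det G\det H+a^2(G_{11}H_{11}-F)-1=o(1+|F|).$$

Take three different values of $a$ and invert the Vandermonde matrix. Each of the three coefficients is then $o(1+|F|)$. In particular, $|F|\to\infty$ and $G_{11}H_{11}/F\to1$.

For $a=0$ and $\gamma_1=1$, we have $X=-G_{11}/d$. Since $x^k/k\to-1$, Abel summation gives $d^2X\to-1$ as $w\uparrow1$. Thus $dG_{11}\to1$, and likewise $dH_{11}\to1$. This proves (ii) along the real axis, which suffices because $F$ is rational.

(iii) The function $G_{12}H_{21}$ is not identically zero, because $(R_a)_{12}(1)\ne0$. Suppose that $F(w)=-a^{-2}$ with $w\in\overline{\mathbb D}$ and $0<a\le\sigma$. Since $(R_a)_{12}$ has no pole at $w$, the point $w$ is one of the finitely many zeros of $G_{12}H_{21}$. These zeros do not depend on $a$. ∎

**Theorem 3.7.** *If a one-pass algorithm with effective stepsizes $r,\delta$ converges to the saddle point of every problem (9), then $\lambda\sigma^2<4$.*

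*Proof.* Normalize $r=\delta=1$ and let $Q=\sqrt{1+\sigma^2F}$. By Lemmas 3.6 and 3.5(ii), Lemma 3.5(i) applies to $Q$. We have $Q(0)=1$ because $F(0)=0$. Since $d^2F\to1$ and $\tau/d\to1/2$, we also have $\ell(Q)=\sigma/2$. Therefore

$$\frac\sigma2\le\tau Q(w)\le1\qquad(0\le w<1),\tag{12}$$

and so $\sigma\le2$.

If $\sigma=2$, then $Q=1/\tau$, so $1+\sigma^2F=\tau^{-2}$. On the unit circle without $\pm1$, $\tau$ is purely imaginary, so $F<-\sigma^{-2}$ at all these points. This contradicts Lemma 3.6(iii). ∎

**Corollary 3.8 (Exact stepsize region).** *Let $r,\lambda>0$. A convergent one-pass algorithm with stepsizes $r$ and $\lambda/r$ exists if and only if*

$$rL<2\qquad\text{and}\qquad\lambda\sigma^2<4.$$

*Proof.* If both inequalities hold, take $\epsilon=1-\lambda\sigma^2/4$ in (5). Then $(2-\epsilon)^2=\lambda\sigma^2+\epsilon^2$, so Theorem 3.3 applies.

Conversely, Theorem 3.7 gives $\lambda\sigma^2<4$. For $A=0$, $g=h^*=0$ and $f(x)=\frac L2(x-1)^2$, Definition 2.2 gives $x^k=1-(1-rL)^k$. Convergence requires $rL<2$. ∎

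**Remark 3.9.** We record the matrices of the normalized algorithm (5). Let $b=1-(1-\epsilon)w$. By (5a), the series of $p^k$ is $d/b$ times the series of $A^\top\eta^k$. Also,

$$\xi^{k+1}=\xi^k-\gamma_1^k-A^\top\eta^k-\tfrac\epsilon2p^k,\qquad x^{k+1}=\xi^{k+1}+\tfrac12p^k.$$

The dual half has the same form, except that $\eta^{k+1}$ is multiplied by $A^\top$ one iteration later. Hence

$$G_{11}=G_{21}=\frac1d,\qquad G_{22}=\frac1d+\frac\epsilon{2b},\qquad G_{12}=G_{22}-\frac d{2b},\qquad H=\begin{bmatrix}1&0\\0&w\end{bmatrix}G.\tag{13}$$

In particular, $F(-1)=-(2-\epsilon)^{-2}$. By continuity and Lemma 3.6(iii), (5) is not convergent when $\lambda\sigma^2>(2-\epsilon)^2$. So the constant in Theorem 3.3 is sharp for each $\epsilon$.

## 4 Effect of Larger Stepsizes

We now determine what a value of $\lambda\sigma^2$ above $4/3$ requires in memory and how it changes the speed on two kinds of test problems. The results hold for a narrower class than in Section 3.2.

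**Assumption 4.1.** The algorithm is a one-pass algorithm with stepsizes $r,\delta$. Its only proximal instructions are one evaluation of $(I+r\partial g)^{-1}$ and one of $(I+\delta\partial h^*)^{-1}$, and their values are its outputs. For $f=0$, it converges to a solution of every solvable monotone version of (3).

Algorithm (5) satisfies this assumption when $\lambda\sigma^2<(2-\epsilon)^2$. Chambolle-Pock satisfies it when $\lambda\sigma^2<4/3$, since the analysis in [14] uses the subdifferentials only through their monotonicity.

**Lemma 4.2.** *Let Assumption 4.1 hold with $r=\delta=1$, and put*

$$U=d^2F,\qquad E_1=\frac{\det G}{G_{22}},\qquad E_2=\frac{\det H}{H_{22}}.$$

*If $0<a\le\sigma$ and $C=\operatorname{diag}(c_1,c_2)$ with $\operatorname{Re}c_1,\operatorname{Re}c_2>0$, then $I+CR_a$ is invertible on $\mathbb D$. At the points of $\mathbb D$ where $E_1,E_2$ are finite,*

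$$(d+c_1)(d+c_2)+a^2U(1+c_1E_1)(1+c_2E_2)\ne0.\tag{14}$$

*As $w\to1$, we have $E_1,E_2=O(d)$ and $U=1+O(d^2)$.*

*Proof.* Definition 2.2 gives $G_{11}=H_{11}=1/d$. By (10) and (11),

$$(R_a)_{jj}=\frac{d+a^2UE_j}{d^2+a^2U},\qquad\det R_a=\frac{1+a^2UE_1E_2}{d^2+a^2U}.\tag{15}$$

Lemma 3.6 now gives $U=1$ and $E_1=E_2=0$ at $w=1$.

Identify $\mathbb R^2$ with $\mathbb C$ and take $A=aI$. Replace $\partial g$ and $\partial h^*$ by the strongly monotone maps $c_1x+\gamma_1$ and $c_2s+\gamma_2$, where $\gamma\in\mathbb C^2$. This problem has a solution. Lemma 3.4 applies to the real and imaginary parts, with $\gamma_1^k=c_1x^{k+1}+\gamma_1$ and $\gamma_2^k=c_2s^{k+1}+\gamma_2$. It gives

$$(I+CR_a)\Gamma=\gamma/d.$$

The outputs converge, so $\Gamma$ is holomorphic on $\mathbb D$. Since $\gamma$ is arbitrary, $I+CR_a$ is invertible there. By (15), the left side of (14) equals $d^2(1+a^2F)\det(I+CR_a)$. The factor $1+a^2F$ has no zero in $\mathbb D$ by Lemmas 3.6 and 3.5(ii), so (14) holds.

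Finally, set $c_1=c_2=c$ and regard $U,E_1,E_2$ as functions of $d$. The left side of (14) vanishes at $(d,c)=(0,ia)$, and its derivative in $c$ there is $2ia$. By the implicit function theorem, it vanishes along a holomorphic curve $c(d)$ with $c(0)=ia$ and

$$c'(0)=-1-\frac{a^2}2\big(E_1'(0)+E_2'(0)\big)+\frac{ia}2U'(0).$$

By (14), $\operatorname{Re}c(d)\le0$ for all small $d$ with $|1-d|<1$. Thus $\operatorname{Re}(c'(0)\zeta)\le0$ whenever $\operatorname{Re}\zeta>0$, which forces $c'(0)$ to be real. The three derivatives on the right are real, so $U'(0)=0$. ∎

### 4.1 Memory

Chambolle-Pock stores two vectors. With that much memory, the constant of Li and Yan cannot be improved under Assumption 4.1.

**Theorem 4.3.** *An algorithm that satisfies Assumption 4.1 and stores at most two vectors has $\lambda\sigma^2\le4/3$.*

*Proof.* Normalize $r=\delta=1$. The function $F$ has degree at most two and a double pole at $w=1$. So $U$ is a polynomial of degree at most two. It equals $1+O(d^2)$ and vanishes at $d=1$, hence $U=1-d^2$. Thus $F\to-3/4$ as $w\downarrow-1$. By Lemmas 3.6 and 3.5(ii), $F>-\sigma^{-2}$ on $(-1,1)$. Therefore $\sigma^2\le4/3$. ∎

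### 4.2 Weakly coupled bilinear problems

Small values of $a$ in (9) represent the small singular values of an ill-conditioned matrix. Let

$$\varrho(a)=\limsup_{k\to\infty}|x^k-x^*|^{1/k}$$

be the convergence factor on (9) with $\gamma=(0,1)^\top$.

**Theorem 4.4.** *For each fixed algorithm that satisfies Assumption 4.1,*

$$\varrho(a)\ge1-\tfrac12\lambda a^2+O(a^3)\qquad(a\to0).$$

*For (5) with $\lambda\sigma^2<(2-\epsilon)^2$, we have $\varrho(a)=1-\frac12\lambda a^2+O(a^3)$.*

*Proof.* Normalize $r=\delta=1$. Near $w=1$, the equation $1+a^2F=0$ reads $d/\sqrt U=\pm ia$. By Lemma 4.2, $d/\sqrt U=d+O(d^3)$. So there are exactly two solutions near $1$, namely

$$w_\pm=1\pm ia+O(a^3).$$

For small $a>0$, they are not zeros of $G_{12}H_{21}$. By (10), they are poles of $X-x^*/d$. The Cauchy-Hadamard formula gives $\varrho(a)\ge1/|w_\pm|=1-a^2/2+O(a^3)$.

For (5), formula (13) shows that every pole of $R_a$ is a zero of

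$$b^2d^2+a^2w(b+\epsilon d/2)^2.$$

This polynomial tends to $b^2d^2$ as $a\to0$, and $b$ has no zero in $\overline{\mathbb D}$. By Rouché's theorem, for small $a$ its only zeros in some fixed disc of radius greater than one are $w_\pm$. ∎

As $a\to0$, the asymptotic number of iterations that (5) needs per digit of accuracy is therefore inversely proportional to $\lambda$. With $\lambda\sigma^2$ close to $4$, it is close to one third of the number for Chambolle-Pock with $\lambda\sigma^2$ close to $4/3$. By Theorems 3.7 and 4.4, no algorithm satisfying Assumption 4.1 gains more than this factor of three in the limit $a\to0$.

### 4.3 Problems with one variable fixed

Let $n=m=1$, $A=\sigma$ and $f=0$, and let $\iota_0$ be the indicator function of $\{0\}$. Define

$$\kappa_1=\lim_{k\to\infty}\frac{-x^k}{rk}\quad\text{for } g(x)=x,\ h^*=\iota_0,$$

$$\kappa_2=\lim_{k\to\infty}\frac{-s^k}{\delta k}\quad\text{for } g=\iota_0,\ h^*(s)=s.$$

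These numbers measure the fraction of its stepsize that one variable travels while the other is held fixed. For Chambolle-Pock, both equal $1$.

The two problems have no saddle point, but they describe the first phase of problems that do. For example, with $g(x)=|x+D|$ and $D$ large, the outputs are the same as for $g(x)=x$ until they reach $-D$. If $\kappa_1>0$, this takes $(1+o(1))D/(\kappa_1r)$ iterations.

**Theorem 4.5.** *Under Assumption 4.1, both limits exist. If also $4-\lambda\sigma^2\le1/32$, then*

$$\min\{\kappa_1,\kappa_2\}\le7\,(4-\lambda\sigma^2).$$

*For (5) with $\lambda\sigma^2<4$ and $\epsilon=1-\lambda\sigma^2/4$,*

$$\kappa_1=\kappa_2=\frac{2\epsilon}{2\epsilon+\lambda\sigma^2}\ge\frac{4-\lambda\sigma^2}8.$$

*Proof.* Normalize $r=\delta=1$ and write $R=R_\sigma$.

*The limits.* In the first problem, $S=0$ and $\Gamma_1=1/d$. Eliminating $\Gamma_2$ in Lemma 3.4 gives $R_{22}X=-(\det R)/d$. Since $\det R\not\equiv0$, we have $R_{22}\not\equiv0$. By (15),

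$$X=-\frac{P_1}d,\qquad P_1=\frac{\det R}{R_{22}}=\frac{1+\sigma^2UE_1E_2}{d+\sigma^2UE_2}.\tag{16}$$

Suppose that $\operatorname{Re}P_1<0$ at a point of $\mathbb D$ where $R_{22}\ne0$. For large real $c_2$, the number

$$c_1=-\frac{1+c_2R_{22}}{R_{11}+c_2\det R}$$

is close to $-1/P_1$ and so has positive real part. It also makes $\det(I+CR)=0$, which contradicts Lemma 4.2. Hence $\operatorname{Re}P_1\ge0$ on $\mathbb D$ outside a finite set, and this excludes poles in $\mathbb D$.

By (16), $-x^{k+1}$ is the sum of the first $k+1$ Taylor coefficients of $P_1$. Lemma 3.5(i) therefore gives

$$\kappa_1=2\ell(P_1)\le2\tau P_1(w)\qquad(0\le w<1).\tag{17}$$

The same holds for $\kappa_2$, with $E_1$ and $E_2$ exchanged.

*Growth of $E_1$ or $E_2$.* Since $\operatorname{Re}\tau>0$ on $\mathbb D$, we may take $c_1=c_2=2\tau$ in (14) at each point. So Lemma 3.5(ii) applies to

$$\widetilde F=\frac{U(1+2\tau E_1)(1+2\tau E_2)}{(d+2\tau)^2}.$$

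As $w\to1$, we have $\tau^2\widetilde F\to1/16$. Lemma 3.5(i) then gives

$$\sigma^2\tau^2\widetilde F\ge\frac{\sigma^2}{16}-\tau^2\qquad(0\le w<1).\tag{18}$$

Let $\tau_1=4-\sigma^2$. It is positive by Theorem 3.7 and at most $1/32$ by hypothesis. Consider the real $w$ with $0<\tau\le\tau_1$. From (12), $d=2\tau/(1+\tau)$ and $\sigma^2U=d^2(Q^2-1)$, we get

$$3\le\frac{\sigma^2-4\tau^2}{(1+\tau)^2}\le\sigma^2U\le\frac4{(1+\tau)^2}.\tag{19}$$

Suppose that $|E_1|,|E_2|\le1/8$ at $\tau=\tau_1$. Since $d+2\tau=2\tau(2+\tau)/(1+\tau)$, inequalities (18) and (19) give

$$1-\frac{\tau_1}4-4\tau_1^2\le\Big(\frac{4+\tau_1}{4+2\tau_1}\Big)^2.$$

The left side is at least $1-3\tau_1/8$ and the right side is at most $1-8\tau_1/17$. This is a contradiction. Both $E_1$ and $E_2$ vanish at $\tau=0$, so there is $\tau_0\in(0,\tau_1]$ at which $\max\{|E_1|,|E_2|\}=1/8$.

*The upper bound.* By symmetry, assume that $|E_2|=1/8$ at $\tau_0$. At this point $0<d\le1/16$, so (16) and (19) give

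$$|P_1|\le\frac{1+4/64}{3/8-1/16}=\frac{17}5.$$

By (17), $\kappa_1\le\frac{34}5\tau_0\le7(4-\sigma^2)$.

*The balanced algorithm.* From (13), $E_1=E_2=d/(2b+\epsilon d)$, so $E_j/d\to1/(2\epsilon)$ as $w\to1$. By (16) and (17),

$$\kappa_1=\kappa_2=\frac1{1+\sigma^2/(2\epsilon)}.$$

For $\epsilon=1-\sigma^2/4$, we have $2\epsilon+\sigma^2\le4$. Hence $\kappa_j\ge\epsilon/2=(4-\sigma^2)/8$. ∎

## 5 Conclusions

The stepsizes available to convergent one-pass algorithms for (2) form exactly the open rectangle $rL<2$, $\lambda\sigma^2<4$. The balanced algorithm reaches every point of it with the same gradient, proximal and matrix evaluations as AFBA. Neither the constant $4/3$ nor the trade-off between $r$ and $\lambda$ is therefore forced by the number of these evaluations.

Under Assumption 4.1, going beyond $4/3$ requires more than two stored vectors. It permits a gain approaching a factor of three on weakly coupled bilinear problems. Near $4$, it forces a loss of order $1/(4-\lambda\sigma^2)$ on a problem with one variable fixed. We do not know whether this loss persists when convergence is required only for convex problems. Varying coefficients, preconditioning and additional multiplications by $A$ lie outside our model.
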